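\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[left=1in,top=1in,right=1in,bottom=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vare}{\varepsilon}
\newcommand*\der{\mathop{}\!\mathrm{d}}

\title{\Large On the joint density of the modulus and argument\\ of circular ensemble characteristic polynomials at all scales}
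\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Lambda_N$ be the complex logarithm of the characteristic polynomial of the circular $\beta$ ensemble at a point of the unit circle. For $\beta=2$, Bailey and Ortiz described the densities of $\RE\Lambda_N$ and of $\IM\Lambda_N$, separately, at positive values between the scales $\sqrt{\log N}$ and $\log N$. For every fixed $\beta>0$ we prove one asymptotic formula for the joint density, valid throughout the interior of its two-dimensional support with uniform relative error $\cO((\log N)^{-3/2})$. For $\beta=2$ we evaluate the density on the scale $\log N$, including the transition at $\RE\Lambda_N=-\frac12\log N$, and on the scale $N$, on compact sets to the right of a critical curve and, off the real axis, to its left. For every fixed $\beta$ we also determine exactly when the central limit theorem for one coordinate survives conditioning on the other. The uniform formula carries over to the derivative at an eigenvalue.
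\end{abstract}

\section{Introduction}
\subsection{Background}

Let $e^{i\theta_1},\dots,e^{i\theta_N}$ be the eigenvalues of a unitary matrix $A$, listed in random order, and put $P_N(A,\theta)=\prod_{k}(1-e^{i(\theta-\theta_k)})$. We assume that the eigenangles follow the circular $\beta$ ensemble, with density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$. Haar measure on $\mathrm{U}(N)$ is the case $\beta=2$. Taking the principal logarithm of each factor, write
\[
\Lambda_N=X_N+iY_N=\log P_N(A,\theta).
\]
Its law does not depend on $\theta$. For $\beta=2$, Keating and Snaith~\cite{KS} proved that $\Lambda_N/\sqrt{\log N}$ converges to a standard complex Gaussian. In particular, $X_N$ and $Y_N$ are asymptotically independent.

The range of $\Lambda_N$ is far larger than the region seen by this limit. Each $\log(1-e^{i(\theta-\theta_k)})$ lies on the curve $x=\log(2\cos y)$, so by concavity $\Lambda_N$ lies in the closure of
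\[
\Omega_N=\big\{x+iy:\ |y|<N\pi/2,\ \ x<N\log(2\cos(y/N))\big\}=N\Omega_1 .
\]
Hughes, Keating and O'Connell~\cite{HKO01} proved large deviation principles for $X_N$ and for $Y_N$ on all scales up to $N$, when $\beta=2$. They found that the left tail of $X_N$ changes from Gaussian to exponential. Najnudel, Nikeghbali and Rouault~\cite{NNR} proved a large deviation principle for the complex variable $\Lambda_N/N$ and general $\beta$. Such principles give the leading order of the logarithm of a probability.

Up to the scale $\log N$, sharper statements come from mod-Gaussian convergence. Local limit theorems for $\Lambda_N$ near the centre of its distribution are in~\cite{KN,DKN}. Precise tail estimates are due to F\'eray, M\'eliot and Nikeghbali~\cite{FMN} for $\beta=2$, and to Dal Borgo, Hovhannisyan and Rouault~\cite{DHR} for general $\beta$. When $\beta=2$ these estimates involve the moment coefficient
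\[
c(\kappa)=\frac{|\cG(1+\kappa)|^2}{\cG(1+2\RE\kappa)},\qquad \RE\kappa>-\tfrac12,
\]
where $\cG$ is the Barnes function. Bailey and Ortiz~\cite{BO} located the point at which this coefficient enters the density. Let $\rho_N^{\RE}$ and $\rho_N^{\IM}$ be the densities of $X_N$ and $Y_N$. Their main theorem says that, for $\beta=2$ and fixed $k_0>0$, $\alpha\ge0$,
\begin{equation}\label{eq:BO}
\rho_N^{\RE}(k\log N)\sim \frac{c(k)N^{-k^2}}{\sqrt{\pi\log N}}\qquad\text{along}\qquad k=k_0\exp\big(-\tfrac12(\log\log N)^{1-\alpha}\big).
\end{equation}
They give analogues for $Y_N$ and for the derivative of $P_N$ at an eigenvalue.

The furthest-reaching precise result we know of is that of M\'eliot and Nikeghbali~\cite{MN}. Using exponential tilts that grow with $N$, they obtain asymptotic equivalents of $\mathbb{P}(X_N\ge x)$ for positive $x=o(N)$, and estimates for $x$ of order $N$, for general $\beta$. Their work concerns the right tail of the real part. Here we determine the density of the complex variable $\Lambda_N$ on all of $\Omega_N$.

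\subsection{Results}

We identify $z=x+iy$ with $(x,y)$ and $\lambda=s+it$ with $(s,t)$, and write $\lambda\cdot z=sx+ty$. Put $a_j=1+\beta j/2$. Our starting point is the known evaluation (see \cite{KS} for $\beta=2$ and \cite{BNR} in general)
\begin{equation}\label{eq:mgf}
\EE\big[e^{sX_N+tY_N}\big]=\prod_{j=0}^{N-1}M_{a_j}(s,t),\qquad M_a(s,t)=\frac{\Gamma(a)\Gamma(a+s)}{\Gamma(a+\frac{s+it}2)\Gamma(a+\frac{s-it}2)},
\end{equation}
which holds for complex $s,t$ with $\RE s>-1$. For real $s>-1$ and $t$, let $K_N(\lambda)$ be the logarithm of \eqref{eq:mgf}, and let $K_N''$ be its Hessian. Define
\[
F(b)=\sqrt{1+b^{-2}}\int_0^\infty \exp\Big(-v-\frac{(v-1)^2}{2b^2}\Big)\der v,\qquad b>0,
\]
and
\[
\cE_N(s)=\begin{cases}(\log N)^{-3/2},&-1<s<-\frac12,\\[3pt]
\big((2+s)\log(1+\frac{N}{2+s})\big)^{-2},& s\ge-\frac12.\end{cases}
\]

\begin{theorem}\label{thm1}
Fix $\beta>0$ and let $N\ge N_0(\beta)$. Then $\Lambda_N$ has a continuous density $\rho_N$, which vanishes outside $\Omega_N$. For every $z\in\Omega_N$ there is a unique $\lambda=s+it$ with $s>-1$ and $\nabla K_N(\lambda)=z$, and
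\begin{equation}\label{eq:main}
\rho_N(z)=\frac{e^{K_N(\lambda)-\lambda\cdot z}}{2\pi\sqrt{\det K_N''(\lambda)}}\,F(b)\,\big(1+\cO(\cE_N(s))\big),
\end{equation}
where $b>0$ is given by $1+b^2=(1+s)^2\det K_N''(\lambda)/\partial_t^2K_N(\lambda)$. The implied constant depends only on $\beta$. In particular, the relative error is $\cO((\log N)^{-3/2})$ uniformly on $\Omega_N$.
\end{theorem}

The point $z$ may be arbitrarily close to the boundary of $\Omega_N$, or arbitrarily far to the left. Hence \eqref{eq:main} can be integrated over any Borel subset of $\Omega_N$, however it depends on $N$, with relative error $\cO((\log N)^{-3/2})$. The first factor is the classical saddle point approximation of Daniels~\cite{Dan}. It is not uniformly accurate by itself, since
\begin{equation}\label{eq:Flimits}
F(b)=1+\cO(b^{-2})\quad(b\to\infty),\qquad F(b)\to\sqrt{2\pi}/e\quad(b\to0).
\end{equation}
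The same method gives each marginal on its whole range.

\begin{theorem}\label{thm2}
Fix $\beta>0$ and let $N\ge N_0(\beta)$. For $x<N\log2$, let $s$ and $b$ be attached to $z=x$ as in Theorem~\ref{thm1}. For $|y|<N\pi/2$, let $t$ solve $\partial_tK_N(0,t)=y$. Then, uniformly in $x$ and $y$,
\begin{align*}
\rho_N^{\RE}(x)&=\frac{e^{K_N(s,0)-sx}}{\sqrt{2\pi\,\partial_s^2K_N(s,0)}}\,F(b)\,\big(1+\cO(\cE_N(s))\big),\\
\rho_N^{\IM}(y)&=\frac{e^{K_N(0,t)-ty}}{\sqrt{2\pi\,\partial_t^2K_N(0,t)}}\,\big(1+\cO((\log N)^{-2})\big).
\end{align*}
\end{theorem}

We next give explicit forms for Haar measure, starting with the scale $\log N$. Let
\[
\cM(b)=e^{b^2/2}\int_b^\infty e^{-v^2/2}\der v,\qquad
\tilde c(\kappa)=\frac{\Gamma(2+2\RE\kappa)\,|\cG(1+\kappa)|^2}{\cG(2+2\RE\kappa)}.
\]
The function $\tilde c(\kappa)$ equals $(1+2\RE\kappa)c(\kappa)$, and it stays finite and positive on the line $\RE\kappa=-\frac12$.

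\begin{theorem}\label{thm3}
Let $\beta=2$ and fix $C>0$. For $\kappa\in\CC$ put $\kappa_*=\max(\RE\kappa,-\frac12)+i\IM\kappa$ and $b_0=(1+2\RE\kappa)\sqrt{\frac12\log N}$. Uniformly for $-\infty<\RE\kappa\le C$ and $|\IM\kappa|\le C$,
\begin{equation}\label{eq:logscale}
\rho_N(\kappa\log N)=\frac{\tilde c(\kappa_*)\,\cM(b_0)}{\pi\sqrt{2\log N}}\,N^{-|\kappa|^2}\big(1+\cO((\log N)^{-1/2})\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:three}
\rho_N(\kappa\log N)\sim\frac{c(\kappa)N^{-|\kappa|^2}}{\pi\log N},\quad
\rho_N^{\RE}(k\log N)\sim\frac{c(k)N^{-k^2}}{\sqrt{\pi\log N}},\quad
\rho_N^{\IM}(k\log N)\sim\frac{c(ik)N^{-k^2}}{\sqrt{\pi\log N}},
\end{equation}
with relative error $\cO(1/\log N)$, uniformly on compact subsets of $\{\RE\kappa>-\frac12\}$, $\{k>-\frac12\}$ and $\RR$ respectively.
\end{theorem}

The last two relations in \eqref{eq:three} contain \eqref{eq:BO} and its analogue for the imaginary part \cite[Theorems 1.1 and 1.2]{BO}. All three have the shape suggested by mod-Gaussian convergence. Formula \eqref{eq:logscale} continues the first one through a window of width $(\log N)^{-1/2}$ around $\RE\kappa=-\frac12$, where $c(\kappa)$ blows up, and into the exponential left tail found for $X_N$ in~\cite{HKO01}.

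On the scale $N$ the line of transition bends into a curve. For $\RE w\ge0$, $\RE\mu\ge0$ and $z\in\Omega_1$, set
\begin{gather*}
g(w)=\tfrac12(1+w)^2\log(1+w)-\tfrac12w^2\log w,\qquad \cK(\mu)=g(\RE\mu)-2\RE g(\mu/2),\\
\cI(z)=\sup_{\RE\mu\ge0}\big(\mu\cdot z-\cK(\mu)\big).
\end{gather*}
The \emph{critical curve} is
\[
x_c(\ell)+iy_c(\ell)=-\int_0^1\log(1-i\ell/a)\der a,\qquad \ell\in\RR .
\]
Here $y_c$ is an increasing bijection from $\RR$ to $(-\pi/2,\pi/2)$, and $x_c\le\log\cos y_c$ by Jensen's inequality, so the curve lies in $\Omega_1$. Given $z=x+iy\in\Omega_1$, define $\ell$ by $y_c(\ell)=y$. Let $\Omega^+$ and $\Omega^-$ be the parts of $\Omega_1$ where $x>x_c(\ell)$ and $x<x_c(\ell)$ respectively.

\begin{theorem}\label{thm4}
Let $\beta=2$. For $z\in\Omega^+$ there is a unique $\mu$ with $\RE\mu>0$ and $\nabla\cK(\mu)=z$. Uniformly on compact subsets of $\Omega^+$,
\begin{equation}\label{eq:right}
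\rho_N(Nz)=\frac{e^{\zeta'(-1)}}{2\pi\sqrt{\det\cK''(\mu)}}\left(\frac{|1+2/\mu|^2}{1+1/\RE\mu}\right)^{1/12}N^{-1/12}e^{-N^2\cI(z)}\big(1+\cO(N^{-2})\big).
\end{equation}
For $z\in\Omega^-$, the rate $\cI(z)=2\ell y-\cK(2i\ell)$ does not depend on $x$. With $J=\log(1+\ell^{-2})$,
\begin{equation}\label{eq:left}
\rho_N(Nz)\sim\frac{e^{2\zeta'(-1)}}{\pi\sqrt J}\exp\Big(-\frac J{24}-\frac{\arctan^2(1/\ell)}{2J}\Big)\,N^{1/3}e^{-N^2\cI(z)-N(x_c(\ell)-x)},
\end{equation}
with relative error $\cO((\log N)^{-3/2})$, uniformly on compact subsets of $\Omega^-\setminus\RR$.
\end{theorem}

The order $N^2$ in the exponent is the subject of the large deviation principles in~\cite{HKO01,NNR}. Theorem~\ref{thm4} supplies the remaining factors. The power of $N$ differs on the two sides of the curve, and on the left a term of order $N$ appears in the exponent.

A uniform joint density also lets us condition on any value of one coordinate. This shows how far the independence in the Keating--Snaith theorem extends. Conditional laws below are defined by the continuous density $\rho_N$.

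\begin{theorem}\label{thm5}
Fix $\beta>0$, and take any sequences with $x_N<N\log2$ and $|y_N|<N\pi/2$.
\begin{enumerate}
\item[(a)] Let $t$ solve $\partial_tK_N(0,t)=y_N$, and put $\mathfrak m_N=\partial_sK_N(0,t)$. Conditionally on $Y_N=y_N$,
\[
\frac{X_N-\mathfrak m_N}{\sqrt{\beta^{-1}\log\big(N(1+|y_N|)\big)}}\longrightarrow\cN(0,1)\qquad\text{in total variation.}
\]
\item[(b)] Conditionally on $Y_N=y_N$, the variable $X_N/\sqrt{\beta^{-1}\log N}$ converges in law to $\cN(0,1)$ if and only if $y_N=o((\log N)^{3/2})$.
\item[(c)] Conditionally on $X_N=x_N$, the variable $Y_N/\sqrt{\beta^{-1}\log N}$ converges in law to $\cN(0,1)$ if and only if $\max(x_N,1)=N^{o(1)}$.
\end{enumerate}
\end{theorem}

Thus an argument of size $N^\alpha$, with $0<\alpha\le1$, multiplies the Gaussian variance of the log-modulus by $1+\alpha$.

Finally, consider the $\theta$-derivative at an eigenangle, $P_N'(A,\theta_1)=-i\prod_{k\ge2}(1-e^{i(\theta_1-\theta_k)})$. Let $\varsigma_N$ be the density of
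\[
\log P_N'(A,\theta_1)+\frac{i\pi}2=\sum_{k\ge2}\log(1-e^{i(\theta_1-\theta_k)}),
\]
and let $\varsigma_N^{\RE}$, $\varsigma_N^{\IM}$ be its marginals. The standard reduction to $N-1$ eigenvalues (cf.~\cite{HKO00,BO}) transfers our results to this variable.

\begin{theorem}\label{thm6}
Fix $\beta>0$ and let $N>N_0(\beta)$. Then $\varsigma_N(z)=e^{\beta x-K_{N-1}(\beta,0)}\rho_{N-1}(z)$, so \eqref{eq:main} gives $\varsigma_N$ on all of $\Omega_{N-1}$ with relative error $\cO((\log N)^{-3/2})$. For $\beta=2$,
\begin{gather*}
\varsigma_N((1+\kappa)\log N)\sim\frac{c(1+\kappa)N^{-|\kappa|^2}}{\pi\log N},\\
\varsigma_N^{\RE}((1+k)\log N)\sim\frac{c(1+k)N^{-k^2}}{\sqrt{\pi\log N}},\qquad
\varsigma_N^{\IM}(k\log N)\sim\frac{c(1+ik)N^{-k^2}}{\sqrt{\pi\log N}},
\end{gather*}
with relative error $\cO(1/\log N)$, uniformly on compact subsets of $\{\RE\kappa>-\frac32\}$, $\{k>-\frac32\}$ and $\RR$ respectively.
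\end{theorem}

\begin{rem}
Two constants differ from those printed in \cite[Theorems 1.3 and 1.5]{BO}. For the real part, $c(1+k)$ is their $f_k$, but it belongs to the centring $\log N$. Centring at the mean $\log N+\gamma-1+o(1)$ gives $e^{2k(1-\gamma)}f_k$. For the imaginary part we find $c(1+ik)=|\cG(2+ik)|^2$ in place of $|\cG(1+ik)|^2$, which agrees with the finite $N$ moment formula in \cite[Section 2.4]{BO}.
\end{rem}

\begin{rem}
The circular Jacobi ensembles~\cite{BNR} are the tilts of the circular $\beta$ ensemble by $e^{\lambda_0\cdot\Lambda_N}$, with $\RE\lambda_0>-1$. Such a tilt multiplies $\rho_N(z)$ by $e^{\lambda_0\cdot z-K_N(\lambda_0)}$. Theorem~\ref{thm1} therefore covers them too, with $\lambda_0$ depending on $N$ in any way.
\end{rem}

\section{Proofs}

As in~\cite{Dan,FMN,MN}, we tilt the law of $\Lambda_N$ exponentially and study its Fourier transform. Two things stand in the way of uniformity. First, the tilted covariance matrix degenerates when $|\lambda|$ is much larger than $N$. We therefore measure frequencies by a quadratic form adapted to $\lambda$, and bound each factor of \eqref{eq:mgf} in terms of that form by computing a Fisher information. Second, the saddle point can approach the pole at $s=-1$. We keep this pole exactly, in the spirit of the classical uniform expansions of integrals~\cite{Ble}.

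Throughout, $N$ is large in terms of $\beta$. Constants in $\cO$, $\ll$ and $\asymp$ depend only on $\beta$, except that in the explicit formulae for $\beta=2$ they may depend on $C$ or on the compact set. We write $\psi=\Gamma'/\Gamma$. The facts we use about $\Gamma$ and $\cG$ are in \cite[Chapter 5]{DLMF}.

\subsection{Proof of Theorem~\ref{thm1}}

In this subsection vectors are written as pairs, so that $\lambda+i\xi$ means $(s+i\xi_1,t+i\xi_2)\in\CC^2$. Remove the pole by setting
\[
H(\lambda)=K_N(\lambda)+\log(1+s)=\sum_{j=0}^{N-1}H_j(\lambda),
\]
where $e^{H_j}=M_{a_j}$ for $j\ge1$ and
\begin{equation}\label{eq:H0}
e^{H_0}=(1+s)M_1=\frac{\Gamma(2+s)}{\Gamma(1+\frac{s+it}2)\Gamma(1+\frac{s-it}2)}=\frac{(2+s)^2+t^2}{4}\,M_2 .
\end{equation}
The function $H$ is real analytic on a neighbourhood of the closed half-plane $s\ge-1$. Fix any real $\lambda=(s,t)$ in this half-plane, and let $\Sigma=H''(\lambda)$. All estimates below are uniform in $\lambda$.

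Put
\[
p_j=2a_j+s=p_0+\beta j,\qquad w_j^\pm=p_j\pm it,\qquad |w_j|=(p_j^2+t^2)^{1/2},
\]
and note that $p_j\ge a_j\ge1$. For $\xi\in\CC^2$ define
\[
u_j=\frac{\xi_1}{p_j},\qquad v_j=\frac{\xi_2-tu_j}{|w_j|},\qquad r_j=|u_j|+|v_j|,\qquad q_j(\xi)=a_j|u_j|^2+p_j|v_j|^2,
\]
and let $q=\sum_jq_j$. Clearly $r_j^2\le2q_j$. With $\xi^\pm=\xi_1\pm i\xi_2$ we have $\xi^\pm=u_jw_j^\pm\pm i|w_j|v_j$, so
\begin{equation}\label{eq:ratio}
|\xi^\pm/w_j^\pm|\le r_j .
\end{equation}
Finally, let
\[
\Delta_j=\min(p_j,N),\qquad L_j=\log(2+N/p_j),\qquad \vare=\frac1{\Delta_0L_0},\qquad \delta=\frac1{\Delta_0L_0^{3/2}} .
\]
Then $\Delta_jL_j\asymp p_j\log(1+N/p_j)$, and the right side increases with $p_j$. Considering $p_0\le\sqrt N$ and $p_0>\sqrt N$ separately gives $\vare\ll1/\log N$ and $\delta\ll(\log N)^{-3/2}$. Also $\vare^2\ll\delta\ll\vare$. The error $\cE_N(s)$ is of order $\delta$ if $s<-\frac12$, and of order $\vare^2$ otherwise.

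The first lemma shows that no single factor dominates $q$ in any direction.

\begin{lem}\label{lem:compare}
For all $\xi\in\CC^2$,
\[
\max_jq_j\ll\vare q,\qquad \sum_jq_jr_j\ll\delta q^{3/2},\qquad\sum_jq_jr_j^2\ll\vare^2q^2 .
\]
\end{lem}

\begin{proof}
Let $\lfloor j/2\rfloor\le l<N$. Then $a_j\ll a_l$ and $p_j\ll p_l$, so $|p_l-p_j|\ll a_l$ and $p_j/|w_j|\ll p_l/|w_l|$. Since $p_j/a_j\asymp1+p_0/a_j$, we also have $a_j/p_j\ll a_l/p_l$. Hence
\[
p_j|v_j|=\frac{p_j}{|w_j|}\Big||w_l|v_l+t\xi_1\frac{p_j-p_l}{p_jp_l}\Big|\ll p_l|v_l|+\frac{a_l}{p_l}|\xi_1| .
\]
As $p_jq_j=(a_j/p_j)|\xi_1|^2+p_j^2|v_j|^2$ and $a_l\le p_l$, it follows that $p_jq_j\ll p_lq_l$. Divide by $p_l$ and sum over these $l$, of which there are at least $N/2$. This gives
\begin{equation}\label{eq:qj}
q\gg p_jq_j\int_0^{N/2}\frac{\der v}{p_j+\beta v}\gg \Delta_jL_j\,q_j ,
\end{equation}
and the first claim follows.

Next, $p_l\ll p_j+l$ for every $l$, so
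\[
q\ge|\xi_1|^2\sum_{l}\frac{a_l}{p_l^2}\gg|\xi_1|^2\sum_{l=0}^{N-1}\frac{1+l}{(p_j+l)^2}\gg\Delta_j^2L_j|u_j|^2 .
\]
For the last step, the sum is $\gg N^2/p_j^2$ if $p_j\ge N/4$. Otherwise the terms with $l\ge p_j$ contribute $\gg L_j$. Together with $|v_j|^2\le q_j/p_j$ and \eqref{eq:qj}, this yields $r_j^2\ll q/(\Delta_j^2L_j)$. It remains to check that, for $k=1,2$,
\[
\sum_j\Delta_j^{-1-k}L_j^{-1-k/2}\ll\Delta_0^{-k}L_0^{-1-k/2}.
\]
If $p_0\ge N$, this holds because $\Delta_j=N$ and $L_j\asymp1$. If $p_0<N$, then $\Delta_j\asymp p_j$, and $L_0\le L_j+\log(p_j/p_0)$ gives $L_0/L_j\ll(p_j/p_0)^{1/4}$. The bound then follows from $\sum_jp_j^{-1-k}(p_j/p_0)^{1/2}\ll p_0^{-k}$.
\end{proof}

We now estimate a single factor, first near the origin and then globally.

\begin{lem}\label{lem:local}
There is $c_0=c_0(\beta)>0$ such that $H_j(\lambda+\xi)$ is holomorphic on $\{\xi\in\CC^2:r_j<c_0\}$. For $\xi\in\CC^2\setminus\{0\}$, the function $h(\omega)=H_j(\lambda+\omega\xi)$ satisfies
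\[
|h^{(k)}(\omega)|\ll q_jr_j^{k-2}\qquad\text{for } k=2,3,4\text{ and complex }|\omega|\le c_0/(2r_j).
\]
\end{lem}

\begin{proof}
Drop the index $j$. Put $a^*=2$ if $j=0$, and $a^*=a$ otherwise. Then $a^*+s\asymp p$ and $0\le p-(a^*+s)\le a$. Write
\[
V=a^*+s+\omega\xi_1,\qquad W^\pm=w^\pm+\omega\xi^\pm,\qquad W=\tfrac12(W^++W^-)=p+\omega\xi_1 .
\]
Up to a constant, $h=\log\Gamma(V)-\log\Gamma(W^+/2)-\log\Gamma(W^-/2)$. Let $|\omega|r<c_0$ with $c_0$ small. By \eqref{eq:ratio}, each of $V,W^\pm,W$ equals its value at $\omega=0$ times a factor within $\frac12$ of $1$. So all four have modulus $\gg1$ and argument in $[-2\pi/3,2\pi/3]$. In that region $\log\Gamma$ is holomorphic and $\psi'(w)=1/w+\cO(|w|^{-2})$. Therefore
\begin{align*}
h''(\omega)&=\frac{\xi_1^2}{V}-\frac{(\xi^+)^2}{2W^+}-\frac{(\xi^-)^2}{2W^-}+\cO(r^2)\\
&=\frac{(W-V)\xi_1^2}{VW}+\frac{(p\xi_2-t\xi_1)^2}{WW^+W^-}+\cO(r^2)\ \ll\ a|u|^2+p|v|^2 .
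\end{align*}
The second line uses the identity
\[
\frac{(\xi^+)^2}{W^+}+\frac{(\xi^-)^2}{W^-}-\frac{(\xi^++\xi^-)^2}{W^++W^-}=\frac{(\xi^+W^--\xi^-W^+)^2}{W^+W^-(W^++W^-)},
\]
in which $\xi^+W^--\xi^-W^+=2i(p\xi_2-t\xi_1)$. The cases $k=3,4$ follow from Cauchy's estimates.
\end{proof}

For $a>1$, let $Z_a=(X,Y)$ be a random vector with density
\[
f(x,y)\propto e^{(a+s)x+ty}(2\cos y-e^x)^{a-2}\qquad\text{on }\Omega_1 .
\]
These vectors are the tilted summands in the decompositions of~\cite{BHNY,BNR}. Put $m=2a+s-2$ and $B=e^X/(2\cos Y)$. A change of variables shows that $B$ and $Y$ are independent, that $B$ has the $\mathrm{Beta}(a+s,a-1)$ law, and that $Y$ has density proportional to $(2\cos y)^me^{ty}$. By Cauchy's beta integral
\[
\int_{-\pi/2}^{\pi/2}(2\cos y)^me^{ty}\der y=\frac{\pi\Gamma(m+1)}{\Gamma(1+\frac{m+it}2)\Gamma(1+\frac{m-it}2)},
\]
the characteristic function of $Z_a$ is $M_a(\lambda+i\xi)/M_a(\lambda)$. We bound it by a two-dimensional version of the inequality between characteristic functions and Fisher information, for which see Zhang~\cite{Zha}.

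\begin{lem}\label{lem:fisher}
If $a_j\ge4$, then $|\EE[e^{i\xi\cdot Z_{a_j}}]|^2\le(1+q_j(\xi)/12)^{-1}$ for all $\xi\in\RR^2$.
\end{lem}

\begin{proof}
Drop the index $j$, so that $m=p-2\ge5$. Let $U=(a-2)/(1-B)$. The moments of the beta law give
\[
\EE U=m,\qquad \EE U^2=m(m-1)\frac{a-2}{a-3},\qquad\Var U=\frac{m(a+s)}{a-3}.
\]
Integration by parts in the law of $Y$ gives $\EE[t-m\tan Y]=0$ and $\EE[(t-m\tan Y)^2]=m\EE[1+\tan^2Y]$. So $\tan Y$ has mean $t/m$ and variance $(1+t^2/m^2)/(m-1)$. Consider the scores
\[
S_1=\partial_x\log f=m-U,\qquad S_2=\Big(\partial_y-\frac tm\partial_x\Big)\log f=-U\Big(\tan Y-\frac tm\Big),
\]
evaluated at $Z_a$. Since $U$ and $Y$ are independent, $1,S_1,S_2$ are orthogonal in $L^2$. Moreover
\[
\EE S_1^2=\frac{m(a+s)}{a-3}\le\frac{4p^2}a,\qquad \EE S_2^2=\frac{a-2}{a-3}\cdot\frac{m^2+t^2}m\le\frac{4|w|^2}p .
\]
Extended by zero, $f$ is $C^1$ on $\RR^2$ with integrable gradient. So, writing $\varphi=\EE[e^{i\xi\cdot Z_a}]$,
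\[
\EE[S_1e^{i\xi\cdot Z_a}]=-i\xi_1\varphi,\qquad \EE[S_2e^{i\xi\cdot Z_a}]=-i(\xi_2-t\xi_1/m)\varphi .
\]
Put $\tilde v=(\xi_2-t\xi_1/m)/|w|$. Bessel's inequality for the unit vector $e^{i\xi\cdot Z_a}$ now gives
\[
|\varphi|^2\big(1+\tfrac14(au^2+p\tilde v^2)\big)\le1 .
\]
Finally $|v-\tilde v|\le2|u|/m\le 4|u|/p$, whence $au^2+pv^2\le3(au^2+p\tilde v^2)$.
\end{proof}

Letting $\xi\to0$ in Lemma~\ref{lem:fisher} gives $\xi^{\mathsf T}H_j''(\lambda)\xi\ge q_j(\xi)/12$ when $a_j\ge4$. By Lemma~\ref{lem:local}, $|\xi^{\mathsf T}H_j''(\lambda)\xi|\ll q_j(\xi)$ for every $j$. By Lemma~\ref{lem:compare}, the boundedly many indices with $a_j<4$ contribute $\cO(\vare q)$. Hence $\Sigma$ is positive definite and
\begin{equation}\label{eq:norm}
\|\xi\|^2:=\bar\xi^{\mathsf T}\Sigma\,\xi\asymp q(\xi).
\end{equation}
This holds for real $\xi$, and so for complex $\xi$, since both sides are Hermitian forms with real coefficients.

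Define
\[
\Phi(\xi)=e^{H(\lambda+i\xi)-H(\lambda)-i\xi\cdot\nabla H(\lambda)},\qquad T(\xi)=\frac{\der^3}{\der\omega^3}H(\lambda+\omega\xi)\Big|_{\omega=0},
\]
and let $R(\xi)=\Phi(\xi)-e^{-\xi^{\mathsf T}\Sigma\xi/2}\big(1-\frac i6T(\xi)\big)$.

\begin{lem}\label{lem:edgeworth}
The cubic form $T$ satisfies $|T(\xi)|\ll\delta\|\xi\|^3$ on $\CC^2$. For all $\xi,\eta\in\RR^2$ with $\|\eta\|=1$,
\[
|R(\xi)|+|\partial_\eta R(\xi)|\ll\vare^2(1+\|\xi\|)^{-3}.
\]
\end{lem}

\begin{proof}
The bound on $T$ follows from Lemmas~\ref{lem:compare} and~\ref{lem:local}.

Suppose that $\xi\in\CC^2$, $\|\xi\|\le\vare^{-1/4}+1$ and $\|\IM\xi\|\le1$. Then $r_j^2\le2q_j\ll\vare^{1/2}$ for all $j$, so Lemma~\ref{lem:local} applies for $|\omega|\le1$. Taylor's theorem and Lemma~\ref{lem:compare} give
\[
\Phi(\xi)=\exp\Big(-\frac12\xi^{\mathsf T}\Sigma\xi-\frac i6T(\xi)+\cO(\vare^2\|\xi\|^4)\Big).
\]
The last two terms in the exponent are bounded, and $\delta\ll\vare$. Hence $R(\xi)\ll\vare^2(1+\|\xi\|)^6e^{-\|\xi\|^2/2}$. With Cauchy's estimate, this proves the lemma for real $\xi$ with $\|\xi\|\le\vare^{-1/4}$.

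Now let $\xi$ be real with $\|\xi\|>\vare^{-1/4}$. By \eqref{eq:H0},
\[
\Phi=\Pi\cdot\prod_{j=0}^{N-1}\varphi_j,\qquad \Pi(\xi)=\prod_\pm\Big(1+\frac{i\xi^\pm}{w_0^\pm}\Big)e^{-i\xi^\pm/w_0^\pm}.
\]
Here $\varphi_j$ is the characteristic function of $Z_{a_j}-\EE Z_{a_j}$ for $j\ge1$, and of $Z_2-\EE Z_2$ for $j=0$. The two ratios $\xi^\pm/w_0^\pm$ are complex conjugates, so \eqref{eq:ratio} gives $|\Pi|+|\partial_\eta\Pi|\ll\|\xi\|^2$. The variance of the $j$th vector in the direction $\eta$ is $\cO(q_j(\eta))$, by Lemma~\ref{lem:local} together with \eqref{eq:H0} and \eqref{eq:ratio} when $j=0$. Thus the product of the $\varphi_j$ over any set of indices has $\eta$-derivative $\cO(1)$.

Since each $q_j(\xi)$ is $\cO(\vare q(\xi))$, we can divide the indices into $14$ blocks so that, in each block, the $q_j(\xi)$ with $a_j\ge4$ sum to at least $q(\xi)/20$. By Lemma~\ref{lem:fisher}, the product over a block has modulus at most $(1+q(\xi)/240)^{-1/2}\ll\|\xi\|^{-1}$ at $\xi$. In each term of the product rule at most one block is differentiated. Therefore
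\[
|\Phi(\xi)|+|\partial_\eta\Phi(\xi)|\ll\|\xi\|^{2-13}\le\vare^2\|\xi\|^{-3}.
\]
The Gaussian term in $R$ and its derivative are also $\cO(\|\xi\|^{-11})$.
\end{proof}

We can now invert the Fourier transform, for an arbitrary tilt and an arbitrary point $z=(x,y)$. Write $\nabla H(\lambda)=(H_s,H_t)$ and set
\begin{gather*}
\sigma^2=\frac{\det\Sigma}{\Sigma_{22}},\qquad b=(1+s)\sigma,\qquad \hat y=\frac{y-H_t}{\sqrt{\Sigma_{22}}},\qquad \hat x=\frac1\sigma\Big(x-H_s-\frac{\Sigma_{12}}{\Sigma_{22}}(y-H_t)\Big),\\
\Psi(b,x)=\int_0^\infty e^{-bv-(x+v)^2/2}\der v=e^{-x^2/2}\cM(b+x).
\end{gather*}

\begin{lem}\label{lem:invert}
The variable $\Lambda_N$ has a continuous density $\rho_N$. For all $s\ge-1$, $t\in\RR$ and $z\in\RR^2$,
\begin{equation}\label{eq:master}
\rho_N(z)=\frac{e^{H(\lambda)-\lambda\cdot z}}{2\pi\sqrt{\Sigma_{22}}}\Big(e^{-\hat y^2/2}\,\Psi(b,\hat x)+\cO\Big(\frac{\delta}{1+b}\Big)\Big).
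\end{equation}
If $s\ge-\frac12$ and $z=\nabla K_N(\lambda)$, then $\delta$ may be replaced by $\vare^2$.
\end{lem}

\begin{proof}
Let $s>-1$. The law of $\Lambda_N$ tilted by $e^{\lambda\cdot z-K_N(\lambda)}$ has characteristic function
\begin{equation}\label{eq:tiltedcf}
\frac{1+s}{1+s+i\xi_1}\,e^{i\xi\cdot\nabla H(\lambda)}\,\Phi(\xi).
\end{equation}
This is integrable by Lemma~\ref{lem:edgeworth}, so a continuous density exists and Fourier inversion holds at every point. Substitute $\alpha_1=\sigma\xi_1$ and $\alpha_2=\sqrt{\Sigma_{22}}\,(\xi_2+\Sigma_{12}\xi_1/\Sigma_{22})$. Then $\|\xi\|=|\alpha|$ and $\xi\cdot(z-\nabla H)=\alpha_1\hat x+\alpha_2\hat y$, so
\begin{equation}\label{eq:inversion}
\rho_N(z)=\frac{e^{H(\lambda)-\lambda\cdot z}}{2\pi\sqrt{\Sigma_{22}}}\cdot\frac1{2\pi}\int_{\RR^2}\frac{e^{-i\alpha_1\hat x-i\alpha_2\hat y}}{b+i\alpha_1}\Big(e^{-|\alpha|^2/2}-\frac i6Te^{-|\alpha|^2/2}+R\Big)\der\alpha .
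\end{equation}
Since $(b+i\alpha_1)^{-1}=\int_0^\infty e^{-(b+i\alpha_1)v}\der v$, the first term in the bracket produces $e^{-\hat y^2/2}\Psi(b,\hat x)$.

For the other two, let $\phi$ be a $C^1$ function on $\RR$ with $|\phi(u)|+|\phi'(u)|\le(1+|u|)^{-3/2}$, and let $\widehat\phi$ be its Fourier transform. By Cauchy--Schwarz and Plancherel, $\|\widehat\phi\|_{L^1}\ll\|\phi\|_{L^2}+\|\phi'\|_{L^2}\ll1$. Hence
\begin{equation}\label{eq:polebound}
\Big|\int_\RR\frac{e^{-iu\hat x}\phi(u)}{b+iu}\der u\Big|=\Big|\int_0^\infty e^{-bv}\widehat\phi(\hat x+v)\der v\Big|\le\min\Big(\frac{\|\phi\|_{L^1}}b,\|\widehat\phi\|_{L^1}\Big)\ll\frac1{1+b}.
\end{equation}
Apply this in $\alpha_1$ and then integrate in $\alpha_2$, using Lemma~\ref{lem:edgeworth} and $(1+|\alpha|)^{2}\ge(1+|\alpha_1|)(1+|\alpha_2|)$. The cubic term contributes $\cO(\delta/(1+b))$ and $R$ contributes $\cO(\vare^2/(1+b))$. This proves \eqref{eq:master} for $s>-1$. The case $s=-1$ follows by continuity.

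If $z=\nabla K_N(\lambda)=\nabla H(\lambda)-(\frac1{1+s},0)$, then $\hat x=-1/b$ and $\hat y=0$. The kernel in \eqref{eq:inversion} is then
\[
\frac{e^{i\alpha_1/b}}{b+i\alpha_1}=\frac1b\Big(1+\cO\Big(\frac{\alpha_1^2}{b^2}\Big)\Big),\qquad\alpha_1\in\RR .
\]
As $T$ is odd, the cubic term contributes $\cO(\delta b^{-3})$. Now $\sigma^2$ is the minimum of $\|\xi\|^2$ over real $\xi$ with $\xi_1=1$, and $|u_0|^2\le q_0\ll\vare\|\xi\|^2$. So $p_0^{-2}\ll\vare\sigma^2$. For $s\ge-\frac12$ we have $1+s\ge p_0/3$, and hence $b^{-2}\ll\vare$. Thus $\delta b^{-3}\ll\vare^2/(1+b)$.
\end{proof}

To finish the proof of Theorem~\ref{thm1}, let $z\in\Omega_N$. Configurations with nearly equal eigenangles show that the support of $\Lambda_N$ contains the boundary curve of $\Omega_N$. So $z$ is interior to a polygon with vertices in the support. Restricting the expectation to small discs about the vertices gives $K_N(\lambda)-\lambda\cdot z\ge c_1|\lambda|-c_2$, with $c_1,c_2>0$ depending on $N$ and $z$. Also $K_N(\lambda)\to\infty$ as $s\downarrow-1$ with $t$ bounded. Hence the strictly convex function $K_N(\lambda)-\lambda\cdot z$ has exactly one critical point in $s>-1$.

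Take this $\lambda$ in Lemma~\ref{lem:invert}. Since $K_N''=\Sigma+\operatorname{diag}((1+s)^{-2},0)$, we have
\[
(1+s)^2\det K_N''=(1+b^2)\Sigma_{22},
\]
so $b$ is the number in the statement. A change of variable gives $\Psi(b,-1/b)=F(b)/\sqrt{1+b^2}$. By \eqref{eq:Flimits} and continuity, $F\asymp1$ on $(0,\infty)$. The error in \eqref{eq:master} is therefore a relative error $\cO(\cE_N(s))$, and \eqref{eq:main} follows from $e^H=(1+s)e^{K_N}$. \qed

\subsection{Proof of Theorem~\ref{thm2}}

For fixed $N$ and $s>-1$, applying \eqref{eq:master} with two nearby tilts shows that $e^{sx}\rho_N(x,y)$ decays exponentially in $|x|$, uniformly in $y$. So the marginals below are continuous, and we may compute them by inverting \eqref{eq:tiltedcf} along a coordinate axis.

Take $t=0$ and $\xi_2=0$. As $H$ is even in $t$, we have $\Sigma_{12}=0$, and this axis is $\alpha_2=0$. Lemma~\ref{lem:edgeworth} and \eqref{eq:polebound} give
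\begin{equation}\label{eq:masterRe}
\rho_N^{\RE}(x)=\frac{e^{H(s,0)-sx}}{2\pi}\int_\RR\frac{e^{-i\alpha_1\hat x}}{b+i\alpha_1}\,\Phi\der\alpha_1=\frac{e^{H(s,0)-sx}}{\sqrt{2\pi}}\Big(\Psi(b,\hat x)+\cO\Big(\frac\delta{1+b}\Big)\Big).
\end{equation}
The saddle point of $z=x$ has $t=0$ by symmetry. There $\hat x=-1/b$ and $(1+s)^2\partial_s^2K_N=1+b^2$. If $s\ge-\frac12$, the last step in the proof of Lemma~\ref{lem:invert} again replaces $\delta$ by $\vare^2$. This proves the first formula.

On the axis $\xi_1=0$ the pole factor in \eqref{eq:tiltedcf} equals $1$. So for all $s>-1$ and all real $t,y$,
\begin{equation}\label{eq:masterIm}
\int_\RR e^{sx}\rho_N(x,y)\der x=\frac{e^{K_N(\lambda)-ty}}{\sqrt{2\pi\Sigma_{22}}}\big(e^{-\hat y^2/2}+\cO(\delta)\big).
\end{equation}
When $\hat y=0$ the cubic term integrates to zero, and the error is $\cO(\vare^2)$. Take $s=0$, so that $\vare\asymp1/\log N$. The variable $Y_N$ has support $[-N\pi/2,N\pi/2]$, so its tilted mean $\partial_tK_N(0,t)$ takes each interior value exactly once. The second formula follows. \qed

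\subsection{Proof of Theorems~\ref{thm3} and~\ref{thm4}}

For $\beta=2$, the relation $\cG(1+w)=\Gamma(w)\cG(w)$ turns \eqref{eq:mgf} into
\begin{equation}\label{eq:barnes}
e^{H(s,t)}=\frac{\cG(1+N)\,\cG(1+N+s)}{\prod_\pm\cG(1+N+\frac{s\pm it}2)}\cdot\frac{\Gamma(2+s)\prod_\pm\cG(1+\frac{s\pm it}2)}{\cG(2+s)} .
\end{equation}
We use the expansion, valid for large $w$ with $|\arg w|\le2\pi/3$,
\begin{equation}\label{eq:stirling}
\log\cG(1+w)=\frac{w^2}2\log w-\frac{3w^2}4+\frac w2\log2\pi-\frac{\log w}{12}+\zeta'(-1)+\cO(|w|^{-2}).
\end{equation}
Each expansion that we deduce from it holds on a complex neighbourhood of the real parameters concerned, and so may be differentiated.

\begin{proof}[Proof of Theorem~\ref{thm3}]
For bounded $\lambda$ with $s\ge-1$, the first fraction in \eqref{eq:barnes} is $N^{(s^2+t^2)/4}(1+\cO(1/N))$, and the second is $\tilde c(\lambda/2)$. Choose $\lambda=2\kappa_*$ and $z=\kappa\log N$. Then $\nabla H=\kappa_*\log N+\cO(1)$, and $\Sigma$ is $\frac12\log N$ times the identity, up to $\cO(1)$. Hence $\hat y\ll(\log N)^{-1/2}$, and \eqref{eq:master} becomes
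\[
\rho_N(z)=\frac{\tilde c(\kappa_*)N^{|\kappa-\kappa_*|^2-|\kappa|^2}}{\pi\sqrt{2\log N}}\Big(\Psi(b,\hat x)+\cO\Big(\frac{\delta}{1+b}\Big)\Big)\Big(1+\cO\Big(\frac1{\log N}\Big)\Big).
\]

Suppose $\RE\kappa\ge-\frac12$. Then $\hat x\ll(\log N)^{-1/2}$ and $b=b_0(1+\cO(1/\log N))$. For $v\ge-1$ we have $\cM(v)\asymp(2+v)^{-1}$ and $\cM'(v)\ll(2+v)^{-2}$. Therefore
\[
\Psi(b,\hat x)=\cM(b_0)\Big(1+\cO\Big(\frac1{\log N}+\frac1{(1+b_0)\sqrt{\log N}}\Big)\Big),
\]
which gives \eqref{eq:logscale}. On compact subsets of $\{\RE\kappa>-\frac12\}$ we have $b_0\asymp\sqrt{\log N}$ and $\cM(b_0)=b_0^{-1}(1+\cO(1/\log N))$. This gives the first relation in \eqref{eq:three}. The same substitutions in \eqref{eq:masterRe} with $s=2k$, and in \eqref{eq:masterIm} with $(s,t)=(0,2k)$, give the other two.

Suppose $\RE\kappa<-\frac12$. Then $b=0$, $b_0<0$ and $\hat x=b_0(1+\cO(1/\log N))+\cO((\log N)^{-1/2})$. So
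\[
\Psi(0,\hat x)=\int_{\hat x}^\infty e^{-v^2/2}\der v=e^{-b_0^2/2}\cM(b_0)+\cO((\log N)^{-1/2}).
\]
The main term is at least $\sqrt{\pi/2}$, and $e^{-b_0^2/2}=N^{-|\kappa-\kappa_*|^2}$. This gives \eqref{eq:logscale} in the remaining case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Recall that $\Gamma(2+s)/\cG(2+s)=(1+s)/\cG(1+s)$. By \eqref{eq:barnes} and \eqref{eq:stirling}, locally uniformly in $\RE\mu>0$,
\begin{equation}\label{eq:Kmacro}
K_N(N\mu)=N^2\cK(\mu)+\zeta'(-1)+\frac1{12}\log\frac{|1+2/\mu|^2}{N(1+1/\RE\mu)}+\cO(N^{-2}).
\end{equation}
In particular $K_N''(N\mu)=\cK''(\mu)+\cO(N^{-2})$. At $\lambda=N\mu$ all $p_j$ and $|w_j|$ are of order $N$, so $q(\xi)\asymp|\xi|^2$. By \eqref{eq:norm}, $\cK''(\mu)$ is positive definite. Since $g'(w)=\frac32+\int_0^1\log(a+w)\der a$, the function $\cK$ is $C^1$ and convex on the closed half-plane, with
\[
\nabla\cK(\mu)=\int_0^1\log\frac{a+\RE\mu}{a+\bar\mu/2}\der a,\qquad\nabla\cK(2i\ell)=x_c(\ell)+iy_c(\ell).
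\]
By convexity, a boundary point $2i\ell$ maximises $\mu\cdot z-\cK(\mu)$ if and only if $y=y_c(\ell)$ and $x\le x_c(\ell)$. This gives the formula for $\cI$ on $\Omega^-$.

Next, $g(w)=w\log w+w/2+\cO(\log(2+|w|))$. With $\vartheta=\arg\mu$, it follows that
\[
\cK(\mu)=\RE\mu\,\log(2\cos\vartheta)+\vartheta\IM\mu+\cO(\log(2+|\mu|))=\sup_{z'\in\Omega_1}\mu\cdot z'+\cO(\log(2+|\mu|)).
\]
For $z\in\Omega_1$ the supremum exceeds $\mu\cdot z$ by at least $|\mu|\operatorname{dist}(z,\partial\Omega_1)$. So $\mu\cdot z-\cK(\mu)$ attains its maximum. When $z\in\Omega^+$ the maximiser is not on the boundary. It is therefore the unique solution of $\nabla\cK(\mu)=z$ in $\RE\mu>0$, and it depends continuously on $z$.

By \eqref{eq:Kmacro} and the inverse function theorem, the saddle point of $Nz$ is $N(\mu+\cO(N^{-2}))$. There $b\asymp N$ and $\cE_N(s)\asymp N^{-2}$. Substituting \eqref{eq:Kmacro} in \eqref{eq:main} and using \eqref{eq:Flimits} proves \eqref{eq:right}.

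Now let $z$ lie in a compact subset of $\Omega^-\setminus\RR$, so that $|\ell|\asymp1$. We expand \eqref{eq:stirling} to second order about $N$, $\pm iN\ell$ and $N\pm iN\ell$. For $(s,\tau)$ near $(-1,0)$, this turns \eqref{eq:barnes} into
\begin{align*}
H(s,2N\ell+\tau)={}&N^2\cK(2i\ell)+N\big(sx_c(\ell)+\tau y_c(\ell)\big)+\Big(\frac{s^2}2-\frac16\Big)\log N+2\zeta'(-1)+\frac J{12}\\
&+\frac s2\log2\pi+\frac{(\tau^2-s^2)J}8-\frac{s\tau}2\arctan\frac1\ell+\log\frac{\Gamma(2+s)}{\cG(2+s)}+\cO\Big(\frac1N\Big).
\end{align*}
Apply \eqref{eq:master} at the point $Nz$ with $\lambda=(-1,2N\ell)$. The expansion gives
\[
e^{H(\lambda)-\lambda\cdot Nz}=\frac{e^{2\zeta'(-1)-J/24}}{\sqrt{2\pi}}\,N^{1/3}e^{-N^2\cI(z)-N(x_c(\ell)-x)}\big(1+\cO(1/N)\big),
\]
together with $\Sigma_{22}=J/4+\cO(1/N)$ and $\hat y^2=\arctan^2(1/\ell)/J+\cO(1/N)$. It also gives $\sigma^2=\log N+\cO(1)$ and $-\hat x\gg N/\sqrt{\log N}$. Thus $\Psi(0,\hat x)=\sqrt{2\pi}+\cO(1/N)$, and \eqref{eq:left} follows.
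\end{proof}

\subsection{Proof of Theorem~\ref{thm5}}

For (a), take $\lambda=(0,t)$ and $y=y_N$. Then $H=K_N$ at $\lambda$, and $\hat y=0$, $b=\sigma$, $\hat x=(x-\mathfrak m_N-1)/\sigma$. Dividing \eqref{eq:master} by \eqref{eq:masterIm} gives, uniformly in $x$,
\begin{equation}\label{eq:conditional}
\frac{\rho_N(x,y)}{\rho_N^{\IM}(y)}=\frac{\sigma\Psi(\sigma,\hat x)+\cO(\delta)}{\sqrt{2\pi}\,\sigma}=\frac{e^{-\hat x^2/2}+\cO(\delta+1/\sigma)}{\sqrt{2\pi}\,\sigma}.
\end{equation}
We estimate $\sigma$. Put $t_*=\min(1+|t|,N)$. From $\psi'(w)=1/w+\cO(|w|^{-2})$ we obtain
\begin{align*}
\Sigma_{22}&=\frac12\sum_j\RE\psi'(a_j+it/2)=\frac1\beta\log\frac N{t_*}+\cO(1),\\
\Sigma_{11}&=\sum_j\psi'(a_j)-1-\Sigma_{22}=\frac1\beta\log(Nt_*)+\cO(1),\\
\Sigma_{12}&=\frac12\sum_j\IM\psi'(a_j+it/2)\ll\sum_j\frac{1+|t|}{a_j^2+t^2}\ll\frac{N}{N+|t|}.
\end{align*}
By \eqref{eq:norm}, $\Sigma_{22}\asymp\sum_jp_j/|w_j|^2\gg N^2/(N+|t|)^2$. So $\Sigma_{12}^2/\Sigma_{22}\ll1$ and $\sigma^2=\beta^{-1}\log(Nt_*)+\cO(1)$.

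The partial fraction series for $\psi$, compared with an integral, gives for $a\ge1$
\[
|\IM\psi(a+it/2)|\asymp\frac{|t|}{a+|t|},\qquad \RE\psi(a+it/2)-\psi(a)\asymp\log\Big(1+\frac{t^2}{a^2}\Big).
\]
The imaginary part has the sign of $t$. Summing over $a=a_j$ yields
\begin{equation}\label{eq:ym}
|y|\asymp|t|\log\Big(1+\frac N{1+|t|}\Big),\qquad -\mathfrak m_N\asymp\sum_j\log\Big(1+\frac{t^2}{a_j^2}\Big).
\end{equation}
The first relation shows that $\log t_*=\log(1+|y|)+\cO(\log\log N)$. Hence $\sigma^2\sim\beta^{-1}\log(N(1+|y|))$, and (a) follows from \eqref{eq:conditional} and Scheff\'e's lemma.

For (b), the sum in \eqref{eq:ym} increases with $|t|$. It is $\cO(1)$ for $|t|\le1$ and of order $|t|$ for $1\le|t|\le N$. Also $|y|$ increases with $|t|$, and $|y|\asymp|t|\log N$ for $|t|\le\sqrt N$. So the conditions
\[
\mathfrak m_N=o(\sqrt{\log N}),\qquad t=o(\sqrt{\log N}),\qquad y_N=o((\log N)^{3/2})
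\]
are equivalent. By (a) and convergence of types, the first is necessary for the limit in (b). When they hold, $\log(1+|y_N|)=o(\log N)$, so they are also sufficient.

For (c), let $(s,0)$ be the saddle point of $x_N$. There $\Sigma_{12}=H_t=0$, so for every $y$ we have $\hat x=-1/b$ and $\Psi(b,\hat x)\asymp1/(1+b)$. Dividing \eqref{eq:master} by \eqref{eq:masterRe}, the conditional density of $Y_N$ is
\[
\frac{e^{-y^2/(2\Sigma_{22})}+\cO(\delta)}{\sqrt{2\pi\Sigma_{22}}},\qquad\text{where}\quad \Sigma_{22}=\frac12\sum_j\psi'(p_j/2)=\frac1\beta\log\Big(1+\frac N{2+s}\Big)+\cO(1).
\]
So the limit in (c) holds if and only if $2+s=N^{o(1)}$. The function $x_N=\partial_sK_N(s,0)$ of $s$ is increasing and vanishes at $s=0$. For $0\le s\le N$, \eqref{eq:norm} gives $\Sigma_{11}\asymp\sum_ja_j/p_j^2$, so $1\ll\partial_s^2K_N(s,0)\ll\log N$ and $s\ll x_N\ll s\log N$. Hence $2+s=N^{o(1)}$ if and only if $\max(x_N,1)=N^{o(1)}$. \qed

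\subsection{Proof of Theorem~\ref{thm6}}

By rotation invariance, the angles $\phi_k=\theta_1-\theta_k$, $2\le k\le N$, have joint density proportional to
\[
\prod_{k\ge2}|1-e^{i\phi_k}|^\beta\prod_{2\le j<k}|e^{i\phi_j}-e^{i\phi_k}|^\beta .
\]
This is the ensemble of size $N-1$ tilted by $e^{\beta X_{N-1}}$, which proves the identity for $\varsigma_N$.

For $\beta=2$, \eqref{eq:mgf} gives $e^{K_{N-1}(2,0)}=N$. The formulae for $\varsigma_N$ and $\varsigma_N^{\RE}$ now follow from \eqref{eq:three}, since $2(1+\RE\kappa)-1-|1+\kappa|^2=-|\kappa|^2$. Replacing $\log(N-1)$ by $\log N$ costs a factor $1+\cO(1/N)$.

For $\varsigma_N^{\IM}$, apply \eqref{eq:masterIm} to the ensemble of size $N-1$, with $\lambda=(2,2k)$ and $y=k\log N$. As in the proof of Theorem~\ref{thm3}, we have $\Sigma_{22}=\frac12\log N+\cO(1)$, $\hat y\ll(\log N)^{-1/2}$ and
\[
e^{K_{N-1}(2,2k)}=c(1+ik)N^{1+k^2}\big(1+\cO(1/N)\big).
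\]
Dividing \eqref{eq:masterIm} by $N$ gives the last formula. \qed

\end{document}
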